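# Information Gathering in the Cost Model by Doubling a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

*When information sources charge for their services, a user must weigh the price of asking many of them at once against the delay of asking them in turn. In the cost model of Etzioni, Hanks, Jiang, Karp, Madani and Waarts, each of $n$ independent sources has a known delay, price and success probability. The aim is to minimize the expected sum of the money and time spent until an answer arrives or the sources run out. Their main theorem gives an $O(n^2)$ time algorithm with approximation ratio 32.*

*We give a short proof of this theorem, using a different algorithm that has ratio 12 and runs in $O(n\log n)$ time. The proof consists of a geometric sum, one exchange argument and an identity for the exponential distribution. It also yields their extension to $m$ items, in which each source supplies the items independently, with a probability that depends only on the source. There the same schedule has ratio 12 against all adaptive schedules, and the probabilities no longer need to be bounded away from 1.*

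## 1. Introduction

A program that searches the Internet for a fact can often turn to many services, each with its own fee, response time and chance of knowing the answer. Queries sent together may waste money, since one answer is enough. Queries sent one after another may waste time. Etzioni, Hanks, Jiang, Karp, Madani and Waarts [5] called the task of striking this balance the *information access problem*. This paper simplifies the proof of their approximation theorem for its *cost model*.

The sources form a set $N=\{1,\dots,n\}$, and a query to source $i$ is called *job $i$*. Starting the job costs $d_i\ge 0$ dollars. It completes $t_i\ge0$ time units later, and its reply contains the answer with probability $p_i\in[0,1]$, independently of the other jobs. Any number of jobs may run at once.

A *schedule* gives every job a nonnegative start time. A run of the schedule stops as soon as the answer arrives or all jobs have completed. Simultaneous events are handled one at a time in a fixed order, and pending replies are read before further jobs are started. The *overall cost* of a run is its stopping time plus the dollar costs of all jobs that it started. The objective is to minimize the expected overall cost.

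In the extension to many items there are $m$ questions. Job $i$ answers each of them with probability $p_i$, and all $mn$ events are independent. A run stops when every question has been answered or every job has completed. Here it can pay to use an *adaptive schedule*, which chooses what to start, and when, in the light of the replies received so far.

### 1.1 Our Results

The main theorem of [5] states that for a single item, a schedule whose expected overall cost is at most 32 times the optimum can be found in $O(n^2)$ time. We prove this with ratio 12 and time $O(n\log n)$ (Theorems 2.5 and 2.6). As in [5], the optimum is taken over all schedules, however their jobs overlap. Our time bound counts arithmetic operations, comparisons and logarithms at unit cost.

For many items, [5] obtains an unspecified constant ratio against adaptive schedules, provided that the $p_i$ are bounded away from 1. We show that our single-item schedule has ratio 12 in this model too, for every $m$ and without that proviso (Theorem 2.8). The separate results of [5] on reward models are not treated here.

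The construction in [5] prescribes the *failure probability* of each batch of queries. To meet the prescribed value exactly, it sets aside the jobs that are likely to succeed, splits the others into fractions, and later reassembles the fractions. The analysis must then bring an optimal schedule into the same form.

We prescribe a *budget* for each batch instead, and allow one job to overshoot it. No job is split and no optimal schedule is transformed. The only fact we use about a competing schedule is that it pays for, and waits for, the jobs that it completes.

### 1.2 Related Work

With equal delays, choosing a sequence of batches is the problem of batch testing a series system. Constant-factor algorithms [2, 11] and an approximation scheme [9] are known for that problem.

The closest later result is due to Harris, Nagarajan and Tan [7], who allow subadditive batch costs. Their ratio of $5+\epsilon$ for tree costs applies to the batch cost used below, and we do not claim that 12 is the best ratio attainable in polynomial time. Their proof combines the greedy theorem for min-sum set cover, a truncation argument, and an approximation scheme for selecting each batch. Its benchmark is the best sequence of fully charged batches for a single item, so overlapping jobs and many items would need further arguments.

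Our ingredients are known. From [5] we take the cost of a batch and the ordering of jobs by logarithmic failure probability per dollar. The exchange argument is the classical one for the fractional knapsack problem [3]. Doubling is standard for latency objectives [1], and it has been used to build a single sequence that is good for every value of an unknown covering demand [4, 8]. Theorem 2.3 is a statement of that kind, with delays added.

Ghuge, Gupta and Nagarajan [6] use doubling budgets in stochastic testing, and fill each budget with an overshooting greedy prefix of the affordable tests. Our batches follow the same pattern. Their rewards are random, which calls for truncation and a tail bound. We avoid such steps by moving the randomness into exponential thresholds, a standard device familiar from Sellke's construction of epidemics [10]. Our contribution is the observation that these elementary tools suffice for both cost-model theorems of [5].

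## 2. The Cost Model

### 2.1 Weights, Covers and Batch Schedules

The *weight* of job $i$ is $w_i=-\ln(1-p_i)\in[0,\infty]$. Its *efficiency* is $w_i/d_i$, taken to be $\infty$ when $d_i=0$. For a set $A$ of jobs, put

$$w(A)=\sum_{i\in A}w_i,\qquad d(A)=\sum_{i\in A}d_i,\qquad c(A)=d(A)+\max_{i\in A}t_i ,$$

with $c(\emptyset)=0$. All jobs of $A$ fail with probability $e^{-w(A)}$. Any run that completes the jobs of $A$ has paid for each of them and waited for the slowest, so its overall cost is at least $c(A)$.

Given a real number $\Theta>0$, call $A$ a *$\Theta$-cover* if $w(A)\ge\Theta$ or $A=N$. To run a schedule *with threshold $\Theta$* is to ignore the replies and stop as soon as the completed jobs form a $\Theta$-cover.

A *batch schedule* is given by an ordered partition $G_1,G_2,\dots$ of $N$. It starts the jobs of $G_1$ at time 0, and starts each later batch when the previous batch has completed. A run that starts only the first $k$ batches has overall cost at most $c(G_1)+\dots+c(G_k)$.

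### 2.2 The Doubling Schedule

The *doubling schedule*, denoted $DS$, is the batch schedule built in Figure 1. We write $B_k$ for the budget of batch $G_k$, and $S_k$ for the union of the first $k$ batches.

> Set $B_0=0$ and $S_0=\emptyset$. For $k=1,2,\dots$, as long as $S_{k-1}\ne N$:
>
> 1. Set $B_k=\max\{\,2B_{k-1},\ \min_{i\notin S_{k-1}}(d_i+t_i)\,\}$.
> 2. Call job $i$ *eligible* if $i\notin S_{k-1}$ and $d_i+t_i\le B_k$.
> 3. Starting from $G_k=\emptyset$, add eligible jobs to $G_k$, most efficient first, until $d(G_k)>B_k$ or no eligible job is left.
> 4. Set $S_k=S_{k-1}\cup G_k$.

Figure 1: Construction of the doubling schedule.

Step 1 makes at least one job eligible. Hence every batch is nonempty, and there are at most $n$ batches.

### 2.3 Analysis of the Doubling Schedule

There are two steps. We first show that $DS$ reaches any threshold at a cost of at most 12 times that of the cheapest cover. We then show that waiting for an answer is the same as running with a random threshold.

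#### 2.3.1 Doubling is Almost Optimal for Every Threshold

Throughout this subsubsection, $k$ is the index of a batch of $DS$.

**Lemma 2.1** *$c(G_1)+\dots+c(G_k)\le 6B_k$.*

**Proof.** Before its last job is added, $G_j$ costs at most $B_j$ dollars. By eligibility, the last job adds at most $B_j$ dollars and every delay in $G_j$ is at most $B_j$. Thus $c(G_j)\le 3B_j$. Each budget is at least twice the previous one, so $B_1+\dots+B_k\le 2B_k$. ■

The next lemma carries the comparison with other schedules.

**Lemma 2.2** *If $A=N$ or $w(A)>w(S_{k-1})$, then $B_k\le 2c(A)$.*

**Proof.** Suppose that $B_k>2c(A)$. Put $S=S_{k-1}$ and $Y=A\setminus S$. Under either hypothesis $Y$ is nonempty, and each of its jobs has $d_i+t_i\le c(A)$. The minimum in step 1 is therefore at most $c(A)$, which forces $B_k=2B_{k-1}$. Hence $B_{k-1}>c(A)$, and in particular $k\ge2$.

It follows that every job of $Y$ was eligible for the batch $G=G_{k-1}$ and was left out. By step 3, every job of $G$ is at least as efficient as every job of $Y$, and

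$$d(G)>B_{k-1}>d(A).$$

This rules out $A=N$. It also shows that $X=G\setminus A$ satisfies $d(X)>d(A\setminus G)\ge d(Y)$.

Let $\lambda$ be the largest efficiency in $Y$. If $\lambda$ is finite, then

$$w(X)\ge\lambda\, d(X)\ge\lambda\, d(Y)\ge w(Y).$$

If $\lambda=\infty$, then $X$ contains a job of positive dollar cost and infinite efficiency, so $w(X)=\infty\ge w(Y)$. In both cases

$$w(S)\ge w(A\cap S)+w(X)\ge w(A\cap S)+w(Y)=w(A),$$

which rules out the other hypothesis. ■

**Theorem 2.3** *For every $\Theta>0$ and every $\Theta$-cover $A$, the run of $DS$ with threshold $\Theta$ has overall cost at most $12\,c(A)$.*

**Proof.** Let $G_k$ be the last batch started. The run had not stopped before this batch, so $w(S_{k-1})<\Theta$. Thus Lemma 2.2 applies to $A$, and by Lemma 2.1 the overall cost is at most $6B_k\le 12\,c(A)$. ■

#### 2.3.2 Comparing the Doubling Schedule with an Arbitrary Schedule

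**Lemma 2.4** *Let $\Theta$ be exponentially distributed with mean 1. For a single item, the overall cost of any schedule has the same distribution as the overall cost of its run with threshold $\Theta$.*

**Proof.** List the jobs in their scheduled order of completion, and let $A_r$ consist of the first $r$. In both experiments the overall cost is the same function of the number $R$ of completed jobs. For $0\le r<n$, the probability that $R>r$ is $\prod_{i\in A_r}(1-p_i)$ in the first experiment and $\Pr[\Theta>w(A_r)]$ in the second. Both equal $e^{-w(A_r)}$. ■

We can now prove the main theorem.

**Theorem 2.5** *For a single item, the expected overall cost of $DS$ is at most 12 times that of any schedule.*

**Proof.** Run both schedules with the same exponential threshold $\Theta$. The competing schedule completes some $\Theta$-cover $A$, and so pays at least $c(A)$. By Theorem 2.3, $DS$ pays at most $12\,c(A)$. Take expectations and apply Lemma 2.4 to each schedule. ■

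### 2.4 Efficient Construction of the Doubling Schedule

Once the jobs are sorted by efficiency, each batch can be found in linear time. This already gives the $O(n^2)$ bound of [5], and a heap does better.

**Theorem 2.6** *Schedule $DS$ can be constructed with $O(n\log n)$ unit-cost operations.*

**Proof.** Sort the jobs by $d_i+t_i$ and keep two pointers into this list. The first marks the earliest job not yet placed in a batch, and supplies the minimum in step 1. The second passes over each job when the budget first reaches its value of $d_i+t_i$, and inserts that job into a heap keyed by efficiency. Step 3 extracts jobs from the heap.

Budgets never decrease, so at the start of step 3 the heap holds exactly the eligible jobs. Both pointers only move forward, and each job is inserted and extracted once. The start times are the partial sums of the largest delays in the batches. ■

### 2.5 Extension to Many Items

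We now allow $m$ questions, each answered by job $i$ independently with probability $p_i$. The competing schedule may be adaptive and may use random bits. Schedule $DS$ and Theorem 2.3 are unchanged, and only Lemma 2.4 has to be replaced. The idea is to give each question its own threshold.

**Lemma 2.7** *Let $E_1,\dots,E_m$ be independent exponential variables with mean 1, and let $\Theta=\max_jE_j$. For any adaptive schedule, replies with the correct distribution can be generated from these variables and independent coins, in such a way that the run stops exactly when its completed jobs first form a $\Theta$-cover.*

**Proof.** Fix the random bits of the schedule, which are independent of the $E_j$. The replies received so far then determine the set $A$ of completed jobs and the next job $i$ to complete. Let job $i$ answer a still open question $j$ if and only if $E_j\le w(A)+w_i$. Let it answer each previously answered question according to a fresh coin of bias $p_i$.

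By induction, question $j$ is open exactly when $E_j>w(A)$. So all questions are answered exactly when $w(A)\ge\Theta$, which gives the stated stopping rule.

To check the distribution, condition on a possible sequence of past replies. This event is the intersection of the events $E_j>w(A)$, for open $j$, with an event that involves only the remaining $E_j$ and the earlier coins. By memorylessness, the variables $E_j-w(A)$ for open $j$ are then independent and exponential with mean 1. Hence, given the past, job $i$ answers the $m$ questions independently, each with probability $1-e^{-w_i}=p_i$, as the model requires. ■

**Theorem 2.8** *Let $m\ge1$, and let job $i$ answer each question with probability $p_i\in[0,1]$, independently over jobs and questions. Then the expected overall cost of $DS$ is at most 12 times that of any adaptive schedule.*

**Proof.** Apply Lemma 2.7 to both schedules, using the same $E_1,\dots,E_m$. The adaptive schedule completes some $\Theta$-cover $A$ and pays at least $c(A)$. The run of $DS$ is its run with threshold $\Theta$, which costs at most $12\,c(A)$ by Theorem 2.3. Take expectations. ■
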